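# Distributed Nonsmooth Convex Optimization: Multiscale Proximal Smoothing and Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems minimize an average of nonsmooth convex losses held by different machines, and their cost is often dominated by the number of communication rounds. For $m$ machines in dimension $d$, existing high-accuracy methods for general losses use about $\min\{d,\sqrt{md}\}$ rounds. In this paper, we prove that $O(\sqrt d\,\log^{10}(2d/\varepsilon))$ rounds suffice to reach accuracy $\varepsilon$, for any number of machines and arbitrary convex Lipschitz losses. In each round, a machine sends one vector and one symmetric matrix, and only their averages are needed. Our main tool is a multiscale proximal smoothing whose sensitivity to its bandwidth matrix is controlled by its own Hessian. This control is preserved by averaging over machines. The local computation is quasi-polynomial, and it becomes polynomial if we allow an extra factor $(d/\varepsilon)^{\delta}$ in the number of rounds, for any fixed $\delta>0$. We further prove that protocols making $Q$ subgradient queries need $\Omega(\sqrt{d/\log(dQ)})$ rounds at high accuracy, even with two machines and unlimited messages. The optimal exponent of the dimension is therefore $1/2$.

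**Keywords**: Distributed optimization, round complexity, nonsmooth loss, Moreau envelope, Gaussian smoothing, statistical queries.

## 1 Introduction

Nonsmooth convex losses arise in support vector machines, quantile regression, structured prediction and robust learning. When the data are stored on $m$ machines, training takes the form

$$
F^*=\min_{\|x\|\le1}F(x),\qquad F(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d, \tag{1}
$$

where only machine $i$ can evaluate $f_i$. Each exchange of messages requires the machines to synchronize, so the number of rounds is a basic measure of the difficulty of (1). The local losses may be unrelated to each other, and they need not have descriptions short enough to transmit.

Two classical approaches reach high accuracy. Cutting-plane methods use about $d$ rounds. Interior-point methods use about $\sqrt{md}$ rounds, because the barrier parameters of the machines add up. For linear programs, a reweighting of the constraints removes the dependence on $m$. That reweighting assigns one number to each linear constraint. It has no evident analogue for a general convex loss, which can be dominant in a few directions and negligible in all the others.

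We therefore study three questions:

- *Can general nonsmooth losses be minimized to high accuracy in substantially fewer than $d$ rounds when the number of machines is large?*
- *Is this possible when the coordinator only averages the messages?*
- *How many rounds are unavoidable?*

### 1.1 Literature Review

Our results connect four lines of research.

**First-order and statistical methods.** Randomized smoothing (Duchi et al., 2012) leads to $O(d^{1/4}/\varepsilon)$ rounds, and local proximal computations lead to $O(1/\varepsilon)$ rounds (Woodworth and Srebro, 2016; Scaman et al., 2018). The parallel method of Bubeck et al. (2019) uses $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ rounds. None of these bounds improves on $d$ when $\varepsilon\le1/d$. Far fewer rounds suffice if the machines hold statistically similar data and the population risk is smooth (Shamir et al., 2014; Jordan et al., 2019; Chen et al., 2020). We make neither assumption.

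**Cutting-plane and interior-point methods.** The communication complexity of (1) was first studied by Tsitsiklis and Luo (1987), whose cutting-plane protocol uses $\widetilde O(d)$ rounds. Every convex body has a barrier with parameter $O(d)$ (Nesterov and Nemirovskii, 1994; Bubeck and Eldan, 2015). Adding one such barrier per machine gives $\widetilde O(\sqrt{md})$ rounds; see the discussion in Dong et al. (2022). The closest results to ours concern linear programming, for which Lee and Sidford (2014) obtained $\widetilde O(\sqrt d)$ iterations and Ghadiri et al. (2024) gave a distributed implementation. Simulated annealing also has $\widetilde O(\sqrt d)$ phases (Kalai and Vempala, 2006), but each phase requires many sequential evaluations of $F$.

**Gaussian and proximal smoothing.** Optimizing the mean and covariance of a Gaussian against an entropy term is standard in variational inference (Challis and Barber, 2013; Khan and Rue, 2023). Our outer iteration applies this idea with an annealing schedule of the Kalai–Vempala type. Each stage of our smoothing is a proximal average (Bauschke et al., 2008) of translates of a function, and is related to the regularization of Lasry and Lions (1986). Our third-derivative estimate is a weighted relative of strong self-concordance (Laddha et al., 2020). The new ingredients are the composition of stages with geometrically increasing penalties and the estimate that this composition satisfies.

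**Lower bounds.** Arjevani and Shamir (2015) split a chain of linear terms between machines to bound the rounds of a restricted class of algorithms. Woodworth and Srebro (2016) extended such chains to general randomized algorithms in very high dimension. Bubeck et al. (2019) introduced a wall function and proved that $\widetilde\Omega(\sqrt d)$ rounds are needed when the queries within a round are nonadaptive. Our lower bound combines these two constructions and allows adaptive local queries.

To our knowledge, for $m\ge d$ and $\varepsilon\le1/d$, no published method for general losses uses $d^{1-c}$ rounds for any constant $c>0$.

### 1.2 Our Contributions

We determine the high-accuracy round complexity of (1) up to logarithmic factors, for protocols with quasi-polynomially many local queries.

1. **Multiscale proximal smoothing.** Theorem 1 constructs a smoothing of a general convex function with a matrix bandwidth. Its curvature in the bandwidth is bounded by its Hessian in the location, up to logarithmic factors.

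2. **A protocol with $\widetilde O(\sqrt d)$ rounds.** Theorem 2 shows that Algorithm 1 solves (1) in a number of rounds that does not depend on $m$. Corollary 1 gives the same bound for stochastic convex optimization with statistical queries or local differential privacy.

3. **A matching lower bound.** Theorem 3 shows that the exponent $1/2$ cannot be improved, regardless of the length of the messages.

### 1.3 Paper Organization and Notation

Section 2 gives the model and basic tools. Section 3 constructs the smoothing, Section 4 presents the protocol, and Section 5 states the lower bound. Section 6 discusses limitations. The remaining proofs are in Appendices A–D.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, and $\|u\|_A^2=u^\top Au$ for $A\succeq0$. The letter $V$ always denotes a symmetric matrix, and $\|(u,V)\|^2=\|u\|^2+\|V\|_{\mathsf F}^2$. Third derivatives are contracted as $\nabla^3\psi[u,V]=\sum_{i,j,k}\partial_{ijk}\psi\,u_iV_{jk}$. The vector $\xi$ is standard Gaussian in $\mathbb R^d$, and $\Pi$ is the projection onto the unit ball. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors.

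## 2 Preliminaries

This section describes the communication model, the calculus of Moreau envelopes, and the coordinates in which we differentiate with respect to a bandwidth.

### 2.1 Distributed Model

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and $0<\varepsilon\le1$.

Other Lipschitz constants and radii reduce to this case by rescaling.

**Definition 1 (Protocol).** Machine $i$ has an oracle that returns the value and a subgradient of $f_i$ at any point. In one round, every machine makes adaptive queries to its own oracle and sends a message to a coordinator, which then broadcasts a reply. A randomized protocol is *$\varepsilon$-accurate* if, on every instance, its output $\widehat x$ lies in the unit ball and satisfies $F(\widehat x)\le F^*+\varepsilon$ with probability at least $2/3$.

### 2.2 Moreau Envelope

For $\tau>0$, let $\mathcal M_\tau\psi(y)=\min_x\{\psi(x)+\frac\tau2\|x-y\|^2\}$. The minimizer is called the proximal point of $y$. We use the following standard facts.

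**Lemma 1.** (i) Let $\psi$ be smooth with $0\preceq\nabla^2\psi\preceq bI$, and let $M=\mathcal M_\tau\psi$. Put $y=x+\nabla\psi(x)/\tau$, $H=\nabla^2\psi(x)$ and $J=(I+H/\tau)^{-1}$. Then $x$ is the proximal point of $y$, $\nabla M(y)=\nabla\psi(x)$, and

$$
S:=\nabla^2M(y)=HJ=\tau(I-J),\qquad S-S^2/\tau=JHJ,\qquad \nabla^3M(y)[u,V]=\nabla^3\psi(x)[Ju,JVJ].
$$

(ii) Conversely, let $M$ be smooth with $0\preceq\nabla^2M\preceq\frac{b\tau}{b+\tau}I$. Then $\psi(x)=\max_y\{M(y)-\frac\tau2\|x-y\|^2\}$ is smooth, $0\preceq\nabla^2\psi\preceq bI$, and $\mathcal M_\tau\psi=M$.

**Proof.** In (i), the optimality condition identifies the proximal point and the gradient, and gives $\partial x/\partial y=J$. Differentiating $\nabla M(y)=\nabla\psi(x)$ yields $S$, and differentiating $\tau(I-J)$ yields the third derivative. In (ii), the objective is strongly concave and its maximizer solves $x=y-\nabla M(y)/\tau$. Hence $\nabla\psi(x)=\nabla M(y)$ and $\nabla^2\psi(x)=S(I-S/\tau)^{-1}$. It follows that $x$ is the proximal point of $y$, and the values agree. ∎

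### 2.3 Local Coordinates

Let $\Psi(x,B)$ be a smooth function of a location $x$ and an invertible bandwidth matrix $B$, with $\Psi(x,BO)=\Psi(x,B)$ for all orthogonal $O$. Its *local gradient* and *local Hessian* are the gradient and Hessian at zero of

$$
(u,V)\mapsto\Psi\big(x+Bu,\;B(I+V)\big). \tag{2}
$$

The local gradient equals $(B^\top\nabla_x\Psi,\,B^\top\nabla_B\Psi)$, where the second entry is symmetric by the invariance. We identify the local Hessian with its quadratic form.

## 3 Multiscale Proximal Smoothing

In this section, we construct the function whose local gradient each machine reports. The natural candidate is the Gaussian convolution $\mathbb E\,h(x+B\xi)$, but it can be too sensitive to $B$. Take $h(x)=\sqrt d\,(\|x\|-\sqrt d)_+$ and $(x,B)=(0,I)$. The Hessian in $x$ is of order $I$, whereas the second derivative in the direction $V=I$ is of order $\sqrt d\,\|V\|_{\mathsf F}^2$. The cause is the concentration of $\|\xi\|$ near the kink.

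Taking a Moreau envelope with parameter $\tau$ before the convolution limits this curvature to $O(\tau\|V\|_{\mathsf F}^2)$. However, the appropriate $\tau$ is the curvature of the loss itself, which varies widely across directions. We therefore use all scales in succession.

Fix an integer $p\ge2$ and numbers $\tau_1>0$ and $\lambda\ge1$. Set

$$
\tau_l=\lambda^{l-1}\tau_1,\qquad s_1=\dots=s_{p-1}=\frac1{100p},\qquad s_p=1.
$$

Starting from $\psi_0(x,B)=h(x)$, define

$$
\psi_l(x,B)=\min_{X:\ \mathbb EX=x}\ \mathbb E\Big[\psi_{l-1}(X,B)+\frac{\tau_l}2\big\|B^{-1}(X-x)-\sqrt{s_l}\,\xi\big\|^2\Big],\qquad l=1,\dots,p, \tag{3}
$$

where $X$ ranges over square-integrable functions of $\xi$. Each stage adds Gaussian noise and may then deform that noise at price $\tau_l$, provided that the mean is kept. We call $\phi=\psi_p$ the *multiscale proximal smoothing* of $h$.

**Theorem 1.** Let $h$ be convex, with bounded derivatives of every positive order. Then $\phi$ is smooth. At a point $(x,B)$, let $(g,W)$ be its local gradient, $H=B^\top\nabla_x^2\phi\,B$, and $b=\sup_z\|B^\top\nabla^2h(z)B\|$. Then $\|g\|\le\|B\|\sup\|\nabla h\|$, $0\preceq H\preceq bI$, $W\succeq0$, and

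$$
h(x+Bu)\ge h(x)+\langle g,u\rangle-\operatorname{tr}W\qquad\text{for all }u. \tag{4}
$$

Suppose in addition that $b\le\tau_p/100$. Then

$$
0.98\,H\preceq W\preceq1.01\,H. \tag{5}
$$

Moreover, the local Hessian equals $\mathcal P(u,V)-\operatorname{tr}(VDV)$, where $0\preceq D\preceq0.02\,H$ and $\mathcal P$ is a positive semidefinite quadratic form satisfying

$$
\mathcal P(0,V)\le K\operatorname{tr}\{V(H+\tau_1I)V\},\qquad K=3600(\lambda p)^3. \tag{6}
$$

Inequality (4) turns the local gradient into a certificate of optimality. Inequality (5) says that the derivative in the bandwidth measures the Hessian in the location. Inequality (6) rules out the behavior in the example above. All three are linear in the quantities belonging to one machine. Hence they hold with the same constants for an average over any number of machines.

**Remark 1.** The key point of the proof is that the losses of the $p$ stages add. A constant multiplicative loss per stage would make $K$ polynomial in $d/\varepsilon$. When the penalty rises from $\tau_l$ to $\tau_{l+1}$, only directions with curvature of order $\tau_l$ or more are appreciably affected. In those directions, the most recent Gaussian step supplies a bound that does not depend on the earlier stages.

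## 4 Distributed Optimization

We now apply Theorem 1 to problem (1). To absorb the constraint and ensure differentiability, machine $i$ first forms

$$
h_i(x)=\mathbb E\,\widetilde f_i\Big(x+\frac{\varepsilon}{8\sqrt d}\,\xi\Big),\qquad \widetilde f_i(x)=f_i(x)+(\|x\|-1)_+ .
$$

Let $T=8d/\varepsilon$ and $p_0=1+\lceil\log_2(800T^2)\rceil$. Choose any integer $2\le p\le p_0$, and set

$$
\tau_1=\frac1T,\quad \lambda=(800T^2)^{\frac1{p-1}},\quad L=10K,\quad \rho=\frac1{100L},\quad \zeta=\frac{\varepsilon\rho}{8L^2},\quad \gamma=\frac{\rho}{40L^2\sqrt d}.
$$

Let $\phi_i$ be the multiscale proximal smoothing of $h_i$. The protocol tracks a stationary point of

$$
\Phi_t(x,B)=\frac tm\sum_{i=1}^m\phi_i(x,B)+\frac12\|x\|^2+\frac12\|B\|_{\mathsf F}^2-\log|\det B| \tag{7}
$$

as $t$ increases to $T$. Each round makes one local gradient step and one small increase of $t$.

---

**Algorithm 1.** Distributed Minimization by Multiscale Proximal Smoothing.

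1. **Input:** accuracy $\varepsilon$ and number of stages $p$. Initialize $x=0$, $B=I$ and $t=\rho/(3T\sqrt d)$.
2. **Repeat** for $\lceil2\gamma^{-1}\log(3T^2\sqrt d/\rho)\rceil+\lceil4L^2\log(2/\varepsilon)\rceil$ rounds:
   - Each machine $i$ sends the local gradient $(g_i,W_i)$ of $\phi_i$ at $(x,B)$.
   - The coordinator broadcasts the average $(\widehat g,\widehat W)$, with $\widehat W$ symmetric. A total numerical error of norm $\zeta/T$ is allowed.
   - Every machine computes $\widehat e=t\widehat g+B^\top x$ and $\widehat R=t\widehat W+B^\top B-I$, and updates
$$
x\leftarrow x-\frac{B\widehat e}{2L},\qquad B\leftarrow B\Big(I-\frac{\widehat R}{2L}\Big),\qquad t\leftarrow\min\{(1+\gamma)t,\,T\}.
$$
3. **Output:** $\widehat x=\Pi(x)$.

---

**Theorem 2.** Under Assumption 1, for every $m\ge1$, Algorithm 1 returns a point with $F(\widehat x)\le F^*+\varepsilon$ after

$$
O\big((\lambda p)^9\sqrt d\,\log(2d/\varepsilon)\big)
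$$

rounds. Each message has $O(d^2\log(2d/\varepsilon))$ bits, and $\|B\|\le1.05$ throughout. In particular, $p=p_0$ gives $O(\sqrt d\,\log^{10}(2d/\varepsilon))$ rounds.

The factor $\sqrt d$ comes from the norm of the local gradient of $\log|\det B|$, which limits the rate at which $t$ can grow. The factor $(\lambda p)^9$ comes from the conditioning of (7). The next result accounts for the work done between rounds.

**Proposition 1.** With probability at least $2/3$, all messages of Algorithm 1 can be computed to the required accuracy using $(2d/\varepsilon)^{O(p^2)}\log(2m)$ oracle queries and arithmetic operations per machine.

Thus $p=p_0$ gives $\widetilde O(\sqrt d)$ rounds with quasi-polynomial local work. For any fixed $\delta>0$, a sufficiently large constant $p$ gives $O(\sqrt d\,(d/\varepsilon)^\delta)$ rounds with polynomial local work.

Because the coordinator only averages, the protocol also applies to a distribution over losses. A statistical query with tolerance $\nu$ returns the expectation of a $[-1,1]$-valued function of the random loss, up to an error $\nu$.

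**Corollary 1.** Let $F=\mathbb Ef$, where $f$ is a random convex $1$-Lipschitz function. An $\varepsilon$-minimizer of $F$ over the unit ball can be found with $O(\sqrt d\,\log^{10}(2d/\varepsilon))$ batches of $O(d^2)$ statistical queries of tolerance $(\varepsilon/2d)^{O(1)}$. Under $\alpha$-local differential privacy with $\alpha\le1$, it can be found with probability $2/3$ using the same number of rounds and $\operatorname{poly}(d,1/\varepsilon,1/\alpha)$ users.

Smith et al. (2017) asked how much interaction locally private convex optimization requires. At high accuracy, Corollary 1 improves on the $\widetilde O(d)$ rounds obtained from cutting-plane methods in these models (Feldman et al., 2017; Smith et al., 2017).

## 5 Lower Bound

We next show that the dependence on $d$ in Theorem 2 is optimal.

**Theorem 3.** Let $m\ge2$. Every $\varepsilon$-accurate protocol that makes at most $Q$ oracle queries in total uses at least

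$$
k=\left\lfloor\min\left\{(25\varepsilon)^{-2/3},\ \frac16\sqrt{\frac{d}{\log\{16d(Q+1)\}}}\right\}\right\rfloor
$$

rounds in the worst case. No restriction is placed on the length of the messages.

Suppose that $d^{-O(1)}\le\varepsilon\le d^{-3/4}$ and $2\le m\le d^{O(1)}$. By Theorems 2 and 3 and Proposition 1, the optimal number of rounds with quasi-polynomially many queries is $\widetilde\Theta(\sqrt d)$. With polynomially many queries, the infimum of the achievable exponents of $d$ is again $1/2$. In this regime, polynomially many machines need essentially no more rounds than two.

## 6 Conclusion and Future Work

We have shown that averages of arbitrary convex Lipschitz losses can be minimized to high accuracy in $\widetilde O(\sqrt d)$ communication rounds, and that this is optimal up to logarithmic factors in the oracle model. The $\sqrt d$ bound known for linear programs therefore does not depend on linear structure.

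The result concerns complexity, and its constants and logarithmic powers are too large for direct use. It remains open to combine polynomial local work with a polylogarithmic overhead in rounds, and to reduce the message length to $\widetilde O(d)$. Theorem 3 does not cover machines that know their losses completely. Theorem 2 uses adaptive local queries, so it does not determine the depth of parallel convex optimization.

## Appendix A. Proof of Theorem 1

Replacing $\xi$ by $O\xi$ in (3) shows that $\psi_l(x,BO)=\psi_l(x,B)$. Replacing $h$ by $h(B\,\cdot)$, we may take the base bandwidth to be $B=I$, and we omit it from the notation. Write

$$
H_l=\nabla_x^2\psi_l,\qquad A_l=H_l(I+H_l/\tau_l)^{-1},\qquad A_0=0,\qquad |V|_A^2=\operatorname{tr}\{V(A+\tau_1I)V\}.
$$

Within stage $l$, we abbreviate $\tau=\tau_l$ and $s=s_l$.

### A.1 Solution of One Stage

Assume inductively that $\psi_{l-1}$ is smooth and $0\preceq H_{l-1}\preceq bI$. Define

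$$
M_l=\mathcal M_\tau\psi_{l-1},\qquad \overline M_l(y)=\mathbb E\,M_l(y+\sqrt s\,\xi).
$$

If $\mathbb EX=x$, then $\mathbb E\|X-x-\sqrt s\xi\|^2=\mathbb E\|X-y-\sqrt s\xi\|^2-\|x-y\|^2$ for every $y$. The objective in (3) is therefore at least $\overline M_l(y)-\frac\tau2\|x-y\|^2$.

Choose $y$ with $x=y-\nabla\overline M_l(y)/\tau$, as in Lemma 1(ii), and let $X$ be the proximal point of $y+\sqrt s\xi$. Then $\mathbb EX=x$ and equality holds. Consequently,

$$
\mathcal M_\tau\psi_l=\overline M_l,\qquad 0\preceq H_l\preceq bI .
$$

For general $B$, the same two implicit equations define $y$ and $X$ after a linear change of variables. Their Jacobians are uniformly invertible on compact sets of invertible $B$. By the implicit function theorem and induction, $\psi_l$ is jointly smooth. Its derivatives of positive order are bounded on such sets, uniformly in $x$. The derivatives of $X$ grow at most polynomially in $\xi$. This justifies the differentiations under expectations below.

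For the optimal $X$, put

$$
G=\nabla\psi_{l-1}(X),\qquad S=\nabla^2M_l(y+\sqrt s\xi),\qquad \Delta=X-x-\sqrt s\xi .
$$

Lemma 1 and $\tau_{l-1}\le\tau_l$ give

$$
\nabla\psi_l(x)=\mathbb EG,\qquad \tau\Delta=\mathbb EG-G,\qquad A_l(x)=\mathbb ES\succeq\mathbb EA_{l-1}(X). \tag{8}
$$

The first identity proves the bound on $\|g\|$.

Let $\Gamma_l=\tau\mathbb E\Delta\Delta^\top=\operatorname{Cov}(G)/\tau$. The Jacobian of $G$ in $\xi$ is $\sqrt s\,S$, and $0\preceq S\preceq\min(b,\tau)I$. The Gaussian Poincaré inequality and integration by parts yield

$$
0\preceq\Gamma_l\preceq\frac s\tau\mathbb ES^2\preceq s\min(1,b/\tau)A_l,\qquad \mathbb E[G(X-x)^\top]=sA_l-\Gamma_l . \tag{9}
$$

### A.2 Third Derivatives

Call a function $M$ *$(\kappa,\tau)$-regular* if, at every point, its Hessian $S$ satisfies $0\preceq S\preceq\tau I$ and

$$
|\nabla^3M[u,V]|\le\kappa\,\|u\|_{S-S^2/\tau}\,|V|_S\qquad\text{for all }u,V.
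$$

**Lemma 2.** Let $\kappa_l=20\,l\lambda^{3/2}\sqrt p$. Then $\overline M_l$ is $(\kappa_l,\tau_l)$-regular for $1\le l\le p$, and so is $M_l$ for $2\le l\le p$.

**Proof.** We begin with a bound that uses only the latest Gaussian step. Write $A=\mathbb ES$. Integration by parts gives

$$
\nabla^3\overline M_l[u,V]=s^{-1/2}\,\mathbb E[u^\top(S-A)V\xi].
$$

Since $\mathbb E(S-A)^2\preceq\tau A-A^2$, the Cauchy–Schwarz inequality implies

$$
|\nabla^3\overline M_l[u,V]|\le\sqrt{\tau_l/s_l}\;\|u\|_{A-A^2/\tau_l}\|V\|_{\mathsf F}. \tag{10}
$$

Because $\tau_1\|V\|_{\mathsf F}^2\le|V|_A^2$, this proves the claim for $\overline M_1$.

Now suppose that $\overline M_l$ is $(\kappa_l,\tau_l)$-regular, where $l<p$. Both $\overline M_l$ and $M_{l+1}$ are Moreau envelopes of $\psi_l$. Fix $x$, and set

$$
H=H_l(x),\quad J=(I+H/\tau_l)^{-1},\quad J'=(I+H/\tau_{l+1})^{-1},\quad S'=HJ'\succeq HJ.
$$

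By Lemma 1(i) and the invertibility of $J$, regularity and (10) become

$$
|\nabla^3\psi_l[u,JVJ]|\le\|u\|_H\min\Big\{\kappa_l|V|_{S'},\ \sqrt{\tau_l/s_l}\,\|V\|_{\mathsf F}\Big\}. \tag{11}
$$

We have $J'=JU$, where $U=I+(\tau_l^{-1}-\tau_{l+1}^{-1})S'$ commutes with $J$ and $\|U\|\le\lambda$. Hence $J'VJ'=JVJ+JEJ$ for the symmetric matrix

$$
E=UVU-V=(U-I)VU+V(U-I).
$$

Since $S'\preceq\tau_{l+1}I$,

$$
\|E\|_{\mathsf F}\le\frac{2\lambda}{\tau_l}\|S'V\|_{\mathsf F}\le\frac{2\lambda\sqrt{\tau_{l+1}}}{\tau_l}\,|V|_{S'} .
$$

Apply the first bound in (11) to $V$ and the second to $E$. This gives

$$
|\nabla^3\psi_l[u,J'VJ']|\le\big(\kappa_l+2\lambda^{3/2}s_l^{-1/2}\big)\|u\|_H|V|_{S'}=\kappa_{l+1}\|u\|_H|V|_{S'} .
$$

By Lemma 1(i), $M_{l+1}$ is $(\kappa_{l+1},\tau_{l+1})$-regular.

Finally, Gaussian convolution preserves regularity. This follows from the Cauchy–Schwarz inequality, $\mathbb E(S-S^2/\tau)\preceq A-A^2/\tau$, and $\mathbb E|V|_S^2=|V|_A^2$. Thus $\overline M_{l+1}$ is regular with the same parameters. ∎

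From now on, let $\kappa=\kappa_p=20(\lambda p)^{3/2}$.

### A.3 Derivatives in the Bandwidth

Define $W_0=D_0=0$ and

$$
W_l(x)=\mathbb EW_{l-1}(X)+s_lA_l-\Gamma_l,\qquad D_l(x)=\mathbb ED_{l-1}(X)+\Gamma_l .
$$

We claim that $\psi_l$ has local gradient $(\nabla\psi_l,W_l)$ and local Hessian $\mathcal P_l(u,V)-\operatorname{tr}(VD_lV)$, where $\mathcal P_0(u,V)=\|u\|_{H_0}^2$ and

$$
\mathcal P_l(u,V)=\min_{v:\ \mathbb Ev=u}\mathbb E\Big[\mathcal P_{l-1}(v,V)+\tau\big\|v-u-V(\sqrt s\xi+2\Delta)\big\|^2\Big]. \tag{12}
$$

Here $\mathcal P_{l-1}$ is evaluated at $X$. In particular, every $\mathcal P_l$ is positive semidefinite.

To prove the claim, use $X+\theta v$, with $\mathbb Ev=u$, as a competitor in (3) at $(x+\theta u,I+\theta V)$. Its deformation is

$$
\Delta_\theta=(I+\theta V)^{-1}\{X-x+\theta(v-u)\}-\sqrt s\xi .
$$

At $\theta=0$, its derivatives are $\dot\Delta=v-u-V(X-x)$ and $\ddot\Delta=-2V\dot\Delta$. By (8), (9) and the inductive hypothesis, the first derivative of the cost is

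$$
\mathbb E\big[\langle G,v\rangle+\operatorname{tr}(W_{l-1}V)+\tau\langle\Delta,\dot\Delta\rangle\big]=\langle\nabla\psi_l,u\rangle+\operatorname{tr}(W_lV).
$$

The second derivative of the penalty is

$$
\tau\mathbb E\big[\|\dot\Delta\|^2-2\langle V\Delta,\dot\Delta\rangle\big]=\tau\mathbb E\|\dot\Delta-V\Delta\|^2-\operatorname{tr}(V\Gamma_lV).
$$

The cost of every competitor majorizes $\psi_l$, with equality at $\theta=0$. Its first derivative therefore equals that of $\psi_l$, and its second derivative is at least that of $\psi_l$. If $v$ is the derivative of the optimal $X$, the competitor is within $O(\theta^2)$ of the optimum in $L^2$. Its excess cost is then $O(\theta^4)$, so the second derivatives agree. This proves the claim.

By (8) and (9), both $W_l$ and $D_l$ are positive semidefinite, and

$$
W_l+D_l\preceq(s_1+\dots+s_l)A_l .
$$

If $b\le\tau_p/100$, then $\Gamma_p\preceq A_p/100$ and $H_p/1.01\preceq A_p\preceq H_p$. It follows that $0.99A_p\preceq W_p\preceq1.01A_p$ and $D_p\preceq0.02A_p$. This proves (5) and the bound on $D$.

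For (4), we show inductively that

$$
h(z)\ge h(x)+\langle\nabla\psi_l(x),z-x\rangle-\operatorname{tr}W_l(x).
$$

The case $l=0$ is convexity. For the inductive step, apply the inequality for $l-1$ at $X$ and take expectations. Then use $\mathbb Eh(X)\ge h(x)$ and $\mathbb E\langle G,X-x\rangle=\operatorname{tr}(sA_l-\Gamma_l)$.

### A.4 Curvature in the Bandwidth

It remains to prove (6). Fix a stage, and put $A=A_l(x)$ and $w=\sqrt s\,V\xi$.

First, let $\Theta=\mathbb E\|V\xi\|_S^2$. For $l\ge2$, integration by parts and Lemma 2 give

$$
\Theta=\operatorname{tr}(VAV)+\sqrt s\,\mathbb E\,\nabla^3M_l(y+\sqrt s\xi)[V\xi,V]\le|V|_A^2+\kappa\sqrt{s\Theta}\,|V|_A .
$$

Hence

$$
\big(\mathbb E\|w\|_S^2\big)^{1/2}=\sqrt{s\Theta}\le(\sqrt s+s\kappa)|V|_A . \tag{13}
$$

For $l=1$, (13) follows directly from $S\preceq\tau_1I$.

Next, we choose a competitor in (12). Let $J=I-S/\tau$ and $\overline J=I-A/\tau$, and set

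$$
v=J(w+c),\qquad c=\tau^{-1}\overline J^{-1}\mathbb E[Sw].
$$

Then $\mathbb Ev=0$. Completing the square gives

$$
\mathbb E\big[\|v\|_{H_{l-1}(X)}^2+\tau\|v-w\|^2\big]=\mathbb E\|w\|_S^2+\tau\|c\|_{\overline J}^2 . \tag{14}
$$

Integration by parts, Lemma 2 and $A-A^2/\tau\preceq\tau\overline J$ yield

$$
\tau\|c\|_{\overline J}^2=c^\top\mathbb E[Sw]=s\,\nabla^3\overline M_l[c,V]\le s\kappa\sqrt\tau\,\|c\|_{\overline J}\,|V|_A .
$$

Thus $\sqrt\tau\|c\|_{\overline J}\le s\kappa|V|_A$. Also, (9) gives $\tau\mathbb E\|V\Delta\|^2\le s|V|_A^2$.

Insert $v$ into (12) with $u=0$, and apply Minkowski's inequality. Since $\mathcal P_{l-1}(v,0)=\|v\|_{H_{l-1}}^2$, the bounds (13) and (14) give

$$
\mathcal P_l(0,V)^{1/2}\le\{\mathbb E\,\mathcal P_{l-1}(0,V)\}^{1/2}+(3\sqrt{s_l}+2s_l\kappa)|V|_{A_l}.
$$

By (8), $\mathbb E|V|_{A_{l-1}(X)}^2\le|V|_{A_l(x)}^2$. Starting from $\mathcal P_0(0,V)=0$, induction therefore yields

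$$
\mathcal P_p(0,V)^{1/2}\le\sum_{l=1}^p(3\sqrt{s_l}+2s_l\kappa)\,|V|_{A_p}\le(3+0.3\sqrt p+2.02\kappa)|V|_{H_p}\le3\kappa|V|_{H_p}.
$$

As $9\kappa^2=K$, the proof is complete. ∎

## Appendix B. Proof of Theorem 2

The functions $h_i$ are convex and $2$-Lipschitz. They satisfy $\widetilde f_i\le h_i\le\widetilde f_i+\varepsilon/4$ and $\nabla^2h_i\preceq(16\sqrt d/\varepsilon)I\preceq2TI$. Since $\tau_p=800T$, all of Theorem 1 applies whenever $\|B\|\le2$.

In this appendix, $h,g,W,H,D,\mathcal P$ denote averages over the machines. The local gradient of $\Phi_t$ is

$$
r=(e,R)=\big(tg+B^\top x,\ tW+B^\top B-I\big).
$$

Let $\mathcal H$ be its local Hessian. Throughout, $0<t\le T$.

**Lemma 3.** If $\|r\|\le1/10$, then $\|B\|\le1.05$ and the eigenvalues of $\mathcal H$ lie in $[1/L,L]$.

**Proof.** We have $0.9I\preceq tW+B^\top B\preceq1.1I$. Since $W\succeq0$, this gives $\|B\|\le1.05$. Theorem 1 and $t\tau_1\le1$ now imply

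$$
tH\preceq1.13I,\qquad tH+B^\top B\succeq0.89I,\qquad tD\preceq0.03I,\qquad t\mathcal P(0,V)\le3K\|V\|_{\mathsf F}^2 .
$$

Differentiating (7) gives

$$
\mathcal H(u,V)=t\mathcal P(u,V)-t\operatorname{tr}(VDV)+\|Bu\|^2+\|BV\|_{\mathsf F}^2+\|V\|_{\mathsf F}^2 .
$$

The upper bound follows from $\mathcal P(u,V)\le2\|u\|_H^2+2\mathcal P(0,V)$.

For the lower bound, note that $\mathcal H(u,V)\ge t\mathcal P(u,V)+\|Bu\|^2+0.97\|V\|_{\mathsf F}^2$. Therefore

$$
0.89\|u\|^2\le t\mathcal P(u,0)+\|Bu\|^2\le2t\mathcal P(u,V)+6K\|V\|_{\mathsf F}^2+\|Bu\|^2\le6.2K\,\mathcal H(u,V).
$$

Together, these inequalities give $\|(u,V)\|^2\le10K\,\mathcal H(u,V)$. ∎

**Lemma 4.** Fix $t$. Suppose that $\|r\|\le\rho$ and $\|\widehat r-r\|\le\zeta'\le\rho$, where $\widehat r=(\widehat e,\widehat R)$. After the update of $(x,B)$ in Algorithm 1, the new local gradient satisfies

$$
\|r^+\|\le\Big(1-\frac1{4L^2}\Big)\|r\|+\zeta'. \tag{15}
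$$

Moreover, $\Phi_t$ has a stationary point $(x^\circ,B^\circ)$ with $\|x-x^\circ\|\le3L\|r\|$.

**Proof.** We first compute how $r$ changes along a curve. The gradient of (2) at a general point $(u,V)$ is

$$
\big((I+V)^{-1}e',\ \operatorname{sym}\{(I+V)^{-1}R'\}\big),
$$

where $(e',R')$ is the local gradient there and $\operatorname{sym}$ is the symmetric part. Hence, if $\dot x=Bu$ and $\dot B=BV$, then

$$
\dot r=\mathcal H\omega+\big(Ve,\ \operatorname{sym}(VR)\big),\qquad \omega=(u,V), \tag{16}
$$

where $\mathcal H$ now acts as a linear operator.

Let $\eta=1/(2L)$ and $a=\|r\|+\zeta'\le1/(50L)$. The case $a=0$ is trivial. Consider the curve $(x-\theta B\widehat e,\ B(I-\theta\widehat R))$ for $0\le\theta\le\eta$. Its local velocity is $\omega=-(I-\theta\widehat R)^{-1}\widehat r$, whose matrix part is symmetric. It satisfies $\|\omega\|\le1.01a$ and $\|\omega+\widehat r\|\le2\eta a^2$.

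As long as $\|r(\theta)\|\le2a$, Lemma 3 and (16) give $\|\dot r\|\le1.01a(L+2a)$. Consequently, $\|r(\theta)\|<2a$ on the whole interval. Let $\overline{\mathcal H}$ be the average of $\mathcal H$ along the curve. Integrating (16) gives

$$
\|r^+-(I-\eta\overline{\mathcal H})r\|\le\eta L(\zeta'+2\eta a^2)+2.02\,\eta a^2\le\frac{\zeta'}2+4\eta a^2 .
$$

We have $\|I-\eta\overline{\mathcal H}\|\le1-1/(2L^2)$ and $4\eta a^2\le(\|r\|+\zeta')/(25L^2)$. This proves (15).

Now iterate the exact update with $t$ fixed. By (15), the local step lengths sum to at most $4L^2\eta\|r\|=2L\|r\|\le0.02$. The iterates therefore converge to a point with invertible bandwidth and zero local gradient. Since every bandwidth has norm at most $1.05$, the location moves by at most $3L\|r\|$. ∎

**Quality of stationary points.** Let $x^*$ minimize $F$ over the unit ball. At a stationary point $(x^\circ,B^\circ)$, we have $tg=-(B^\circ)^\top x^\circ$ and $t\operatorname{tr}W\le d$. Thus (4) gives

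$$
t\,h(x^*)\ge t\,h(x^\circ)+\langle x^\circ,x^\circ-x^*\rangle-d .
$$

Also, $h(x^*)\le F^*+\varepsilon/4$, and $h(x^\circ)\ge F(\Pi x^\circ)$ because $F$ is $1$-Lipschitz. Hence

$$
t\{F(\Pi x^\circ)-F^*\}+\|x^\circ\|^2-\|x^\circ\|\le d+t\varepsilon/4\le3d .
$$

For every $t\le T$, this implies $\|x^\circ\|\le3\sqrt d$. For $t=T$, it implies

$$
F(\Pi x^\circ)-F^*\le\frac\varepsilon4+\frac{d+1/4}{T}\le\frac\varepsilon2. \tag{17}
$$

**Tracking the path.** We show that $\|r\|\le\rho$ at the start of every round. Initially,

$$
\|r\|=t\|(g,W)\|\le t(2+2.02\,T\sqrt d)\le\rho .
$$

In each round, $\|\widehat r-r\|\le\zeta\le\rho/(8L^2)$. By Lemma 4, the update of $(x,B)$ reduces the bound to $\rho-\rho/(8L^2)$. At the new point, Lemma 4 and the bound on $\|x^\circ\|$ give $\|x\|\le3\sqrt d+0.03$. Multiplying $t$ by at most $1+\gamma$ changes $r$ by at most

$$
\gamma\big(\|r\|+\|B^\top x\|+\|B^\top B-I\|_{\mathsf F}\big)\le5\gamma\sqrt d=\frac{\rho}{8L^2}.
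$$

The invariant is therefore preserved.

**Final accuracy.** After $\lceil2\gamma^{-1}\log(3T^2\sqrt d/\rho)\rceil$ rounds, $t=T$. By (15), the remaining rounds give $\|r\|\le\varepsilon\rho/2+4L^2\zeta=\varepsilon\rho$. Thus $x$ lies within $0.03\,\varepsilon$ of a stationary location, and (17) proves the accuracy claim.

Finally, $\gamma^{-1}=4000L^3\sqrt d$ and $\log L=O(\log(2d/\varepsilon))$, which gives the round count. The entries of $(g_i,W_i)$ are bounded by $9T$, so $O(\log(2d/\varepsilon))$ bits per entry suffice. For $p=p_0$, we have $\lambda\le2$. ∎

## Appendix C. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $P$ be a sufficiently large fixed power of $2d/\varepsilon$. Fix a bandwidth with $\|B\|\le2$, and work in the coordinates of Appendix A. All functions $\psi_l$, $M_l$ and $\overline M_l$ are then $4$-Lipschitz. The numbers $d$, $b$, $\tau_l^{\pm1}$, $K$ and $T/\zeta$ are at most $P$.

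Suppose that values and gradients of $\psi_{l-1}$ can be computed with error $\nu$. We compute those of $\psi_l$ in three steps.

1. Evaluating $M_l$ is a smooth, strongly convex minimization with condition number $P^{O(1)}$. Gradient descent returns the value and gradient of $M_l$ with error $P^{O(1)}\nu$, using $P^{O(1)}\log(P/\nu)$ evaluations of $\psi_{l-1}$.
2. We evaluate $\overline M_l$ by averaging $N$ independent evaluations of $M_l$. By Gaussian concentration and Hoeffding's inequality, the sampling error exceeds $\nu$ with probability at most $2(d+1)\exp\{-\Omega(N\nu^2/d)\}$.
3. By Lemma 1(ii), evaluating $\psi_l$ is a smooth, strongly concave maximization with condition number $P^{O(1)}$. Gradient ascent uses $P^{O(1)}\log(P/\nu)$ evaluations of $\overline M_l$ and multiplies the error by $P^{O(1)}$.

The function $\psi_0$ is evaluated by a sample average of oracle replies. Starting from accuracy $P^{-O(p)}$ and taking $N=P^{O(p)}$, we obtain $\phi_i$ to any prescribed accuracy $P^{-O(1)}$ at total cost $P^{O(p^2)}$.

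By Theorem 1, the second derivatives of $\phi_i$ in local coordinates are bounded by $P^{O(1)}$. Finite differences in $O(d^2)$ directions therefore give $(g_i,W_i)$ to any accuracy $P^{-O(1)}$. Choose $N$ so that $N\nu^2/d\ge P^p$ at every stage. A union bound over all sample averages then gives success probability at least $0.9$. Coordinatewise medians of $O(\log(mP))$ repetitions make all messages accurate simultaneously with probability at least $2/3$. ∎

**Proof of Corollary 1.** Appendix B uses the average over machines only through linearity. The derivative bounds of Appendix A are uniform over $1$-Lipschitz losses, so this average can be replaced by an expectation. The entries of $(g_i,W_i)$ are bounded by $9T$. Each round is therefore a batch of $O(d^2)$ statistical queries of tolerance $(\varepsilon/2d)^{O(1)}$.

For local privacy, answer each query using fresh users. Each user clips the query value to $[-1,1]$ and adds Laplace noise of scale $2/\alpha$. Polynomially many users attain the tolerance for all queries simultaneously with probability at least $2/3$. ∎

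## Appendix D. Proof of Theorem 3

Assume that $k\ge1$, and let $\beta=2\sqrt{\log\{16d(Q+1)\}/d}$. Then $k\beta\le1/3$ and $k\le d/2$.

**The instance.** Draw a uniformly random orthonormal sequence $z_1,\dots,z_k$. For $0\le j\le k$, define

$$
w_j(x)=\max\{\langle y,x\rangle:\ \|y\|\le1,\ |\langle y,z_l\rangle|\le\beta\text{ for }l\le j\},
$$

and let $y_j(x)$ be the maximizer of smallest norm. Put

$$
a=\tfrac14k^{-3/2},\qquad \ell_1(x)=k^{-1/2}-\langle z_1,x\rangle,\qquad \ell_j(x)=\langle z_{j-1}-z_j,x\rangle\quad(j\ge2).
$$

Machine $i$ holds the convex $1$-Lipschitz function

$$
f_i(x)=\frac12\max\Big\{a,\ 2\beta w_k(x),\ \max_{j\le k,\ j\equiv i\ (\mathrm{mod}\ 2)}\ell_j(x)\Big\}.
$$

Its oracle differentiates the first maximal term in the displayed order, with the $\ell_j$ ordered by index. It uses $y_k(x)$ as the subgradient of $w_k$.

At $x^*=k^{-1/2}\sum_jz_j$, every $\ell_j$ vanishes and $2\beta w_k(x^*)\le2\beta^2\sqrt k\le a$. Hence $F^*=a/2$.

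**A simulated run.** Consider a protocol with fewer than $k$ rounds. Define the *level-$j$ oracle* by replacing $w_k,y_k$ with $w_j,y_j$ and deleting all terms $\ell_l$ with $l>j$. In round $n$ of a simulated run, give machine $i$ the oracle whose level $j\in\{n-1,n\}$ has the parity of $i$. Stop the simulation if it attempts more than $Q$ queries. Treat the output as one additional query at level $k-1$.

Every level-$j$ query $x$ is determined by $z_1,\dots,z_j$ and the protocol's randomness. Let $P_j$ project onto the orthogonal complement of $z_1,\dots,z_j$. Conditionally on these variables, each $z_l$ with $l>j$ is uniform on the unit sphere of that complement. By concentration on the sphere, each of the inequalities

$$
|\langle z_l,x\rangle|\le\beta\|P_jx\|,\qquad |\langle z_l,y_j(x)\rangle|\le\beta \tag{18}
$$

fails with probability at most $2e^{-d\beta^2/4}$. Thus (18) holds for all queries and all $l>j$ with probability at least

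$$
1-4k(Q+1)e^{-d\beta^2/4}\ge3/4.
$$

On this event, $y_j(x)$ is feasible in the definition of $w_k(x)$. It follows that $w_k(x)=w_j(x)$ and $y_k(x)=y_j(x)$. Also, $w_j(x)\ge\|P_jx\|$.

By parity, every term $\ell_l$ deleted from the querying machine's loss has $l\ge j+2$. By (18), such a term is at most $2\beta w_j(x)$, so the true oracle does not select it. The simulated and true replies therefore agree, and the two runs coincide.

**The error.** On the same event, $\langle z_k,\widehat x\rangle\le\beta w_k(\widehat x)$. Let $\mu=2\max\{f_1(\widehat x),f_2(\widehat x)\}$. Telescoping gives

$$
k^{-1/2}=\sum_{j=1}^k\ell_j(\widehat x)+\langle z_k,\widehat x\rangle\le k\mu+\mu/2\le2k\mu .
$$

Hence $\mu\ge2a$. Each parity class contains at least one third of the machines, and every loss is at least $a/2$. Therefore, with probability at least $3/4$,

$$
F(\widehat x)-F^*\ge\frac a6=\frac{k^{-3/2}}{24}>\varepsilon .
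$$

For some fixed choice of $z_1,\dots,z_k$, the protocol fails with probability at least $3/4$. It is thus not $\varepsilon$-accurate. ∎
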